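# A Universal Transfer of Scalar First-Order Methods to Smooth Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods are usually carried over to multicriteria problems one at a time, each with a new convergence proof. We give one construction for all deterministic methods. It applies to any number of possibly nonconvex criteria whose gradients have a known global Lipschitz constant $L$, and it answers each oracle call of the scalar method after one evaluation of the criteria and their Jacobian. The answers are the exact values and gradients of a single function with $100L$-Lipschitz gradient. The stationary points of this function are Pareto critical, and its decrease certifies a gain in every criterion over the starting point. Convergence theorems and complexity bounds for this class of scalar functions therefore pass to the multicriteria problem. For convex criteria, a variant also preserves convexity, using $O(\log k)$ evaluations at call $k$. The construction solves convex subproblems involving all earlier calls, and individual criteria need not decrease at every step. Some memory is necessary: exact, uniformly smooth answers computed from the current point, values and Jacobian alone can depend on the criteria only through a fixed weighted sum.

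**Keywords.** Multicriteria optimization, Pareto critical point, First-order oracle, Black-box reduction, Moreau envelope, Conjugate gradient method.

## 1 Introduction

Consider the unconstrained multicriteria problem

$$(P)\qquad \min_{x\in\mathbb R^n}\ F(x)=\big(F_1(x),\dots,F_m(x)\big),$$

where the criteria have Lipschitz continuous gradients $g_i=\nabla F_i$. Given a starting point $x^0$, one looks for a Pareto critical point that is at least as good as $x^0$ in every criterion. A weighted sum does not solve this problem in general. For example, with

$$F_{1,2}(x)=\pm x_1-\tfrac12\sqrt{1+x_1^2}+x_2^2,\tag{1}$$

every set $\{x:F(x)\le F(x^0)\}$ is bounded, whereas every convex combination of the criteria is unbounded below.

Since the steepest descent method of Fliege and Svaiter [7], scalar algorithms have been extended to (P) individually. This has been done for the classical conjugate gradient (CG) methods [15, 16], the Hager–Zhang method [9], schemes with guaranteed descent [2, 13] and accelerated methods [21]. Each extension needs its own analysis, and sometimes a change of parameters. The framework of [10] unifies rules for aggregating the gradients into a direction, and [18] transfers scalar lower complexity bounds. We know of no result that transfers the convergence guarantees of an arbitrary scalar method at one Jacobian evaluation per call.

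Our starting point is the bicriteria method of Elboulqe and El Maghri [6]. They leave the scalar three-term Polak–Ribière–Polyak (PRP) formula of [22] untouched, and feed it an aggregated vector

$$g^k=\lambda_kg_1(x^k)+(1-\lambda_k)g_2(x^k),$$

whose weight depends on the previous iteration. Their analysis treats this vector as the gradient of a smooth function. In particular, the proof of [6, Lemma 2.1(ii)] uses

$$\|g^k-g^{k-1}\|\le L\|x^k-x^{k-1}\|.\tag{2}$$

Because the weight varies, (2) does not follow from the Lipschitz continuity of $g_1$ and $g_2$. Even the multicriteria steepest descent direction can fail to be Lipschitz continuous [20].

This suggests a more general question. *Can the criteria be aggregated, as the computation proceeds, so that the resulting values and vectors really are the values and gradients of one smooth function?* If so, any scalar method can be used together with its existing convergence theorem.

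We show that the answer is yes when a global Lipschitz constant $L$ of the gradients is known.

- One evaluation of $F$ and its Jacobian per call suffices, for any $m$ and $n$ and without convexity (Theorem 2.1). The scalar function has a $100L$-Lipschitz gradient. Its values certify a common gain, and its gradient norm bounds the Pareto criticality measure (Proposition 2.1).
- For convex or strongly convex criteria, the scalar function can be given the same property, with at most $\lceil\log_4(8(k+2))\rceil$ evaluations at call $k$ (Theorem 2.2).
- An exact, uniformly smooth rule that uses only the current point, values and Jacobian is a fixed weighted sum, up to a term independent of the criteria (Proposition 3.1).

The price is a convex subproblem that grows with the number of calls. Moreover, it is a common upper bound on the criteria that decreases, and not necessarily each criterion at each step.

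Several ingredients are known. We use Moreau envelopes of $\max_i(F_i-F_i(x^0))$, whose relation to linearized steps is studied in [5]. Evaluating such an envelope exactly requires solving a nonlinear problem, so algorithms based on it come with their own error analyses; see [14]. The forward–backward envelope avoids the inner problem, but its gradient involves second derivatives [19]. Our use of paraboloids and convex hulls comes from Lasry–Lions regularization [12] and $C^{1,1}$ extension theory [1].

The closest earlier idea is due to Kerger, Molinaro, Jiang and Basu [11]. They repair inexact oracle answers online so that any convex optimization algorithm can use them, with an additive error that grows with the number of calls. Bok and Altschuler [3] extend certain optimized methods to composite problems through the algebraic structure of their proofs. Our main step is a repair that needs neither convexity nor access to the method, and whose errors do not accumulate.

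## 2 The transfer method

A point $x$ is *weakly efficient* if no point is strictly better in all criteria. It is *Pareto critical* if $\sigma(x)=0$, where

$$\sigma(x)=\operatorname{dist}\big(0,\operatorname{conv}\{g_1(x),\dots,g_m(x)\}\big).$$

We also use the merit function (see [21])

$$u(x)=\sup_z\min_i\big(F_i(x)-F_i(z)\big),$$

which vanishes exactly at weakly efficient points. Of the following two assumptions, the first is used only where indicated and the second holds throughout.

**(A1)** The set $\mathcal L=\{x:F(x)\le F(x^0)\}$ is bounded.

**(A2)** Each $g_i$ is $L$-Lipschitz on $\mathbb R^n$, and $L>0$ is known.

By (A2), $\sigma$ is $L$-Lipschitz. An *evaluation* means computing all the $F_i$ and $g_i$ at one point. A *scalar method* is any deterministic rule that chooses query points $x^0,x^1,\dots$ from the values and gradients returned at its earlier queries. Trial points of a line search count as queries.

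### 2.1 Smooth surrogates

Fix $r\in\mathbb R^m$. In the applications, $r=F(x^0)$. Put

$$\varphi(z)=\max_i\{F_i(z)-r_i\},\qquad \varphi_x(z)=\max_i\{F_i(x)-r_i+\langle g_i(x),z-x\rangle\}.$$

One evaluation at $x$ determines the convex function $\varphi_x$, and

$$|\varphi(z)-\varphi_x(z)|\le\tfrac L2\|z-x\|^2.\tag{3}$$

A function $\psi$ is *$\nu$-weakly convex* if $\psi+\frac\nu2\|\cdot\|^2$ is convex. This property is preserved by finite-valued suprema. In particular, $\varphi$ is $L$-weakly convex. Its subdifferential $\partial\varphi(z)$ is the convex hull of the gradients of the criteria attaining the maximum.

Write

$$e_t\psi(x)=\min_z\Big\{\psi(z)+\frac{\|z-x\|^2}{2t}\Big\},$$

and denote the minimizer by $P_t\psi(x)$. We use the following standard facts (see [5, 17]). Let $\psi$ be $\nu$-weakly convex and $t\nu\le1/2$, and put $\bar x=P_t\psi(x)$.

**(E1)** The gradient $\nabla e_t\psi(x)=(x-\bar x)/t$ exists and is $(1/t)$-Lipschitz. The function $e_t\psi$ is $\nu/(1-t\nu)$-weakly convex.

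**(E2)** The vector $\gamma=(x-\bar x)/t$ belongs to $\partial\psi(\bar x)$, and
$$\psi(z)\ge\psi(\bar x)+\langle\gamma,z-\bar x\rangle-\tfrac\nu2\|z-\bar x\|^2\quad\text{for all }z.$$

**(E3)** The envelope $e_t\psi\le\psi$ is nondecreasing in $\psi$ and nonincreasing in $t$. Moreover, $e_se_t\psi=e_{s+t}\psi$.

**(E4)** If $\psi$ is $\mu$-strongly convex with $\mu\ge0$, then $P_t\psi$ is nonexpansive and $e_t\psi$ is $\mu/(1+t\mu)$-strongly convex.

From now on,

$$\tau=\frac1{100L},\qquad E_t=e_t\varphi.$$

**Definition 2.1** A *surrogate* is a $9L$-weakly convex function $f$ with $100L$-Lipschitz gradient such that

$$E_{3\tau}\le f\le E_{2\tau}\quad\text{on }\mathbb R^n.\tag{4}$$

To a query point $x$ we associate the multicriteria point

$$p(x)=P_{4\tau}\varphi_x(x),$$

which requires no evaluation other than the one at $x$. For two criteria it is explicit. One has $p(x)=x-4\tau(\lambda g_1+(1-\lambda)g_2)$, where $\lambda$ is the projection onto $[0,1]$ of

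$$\frac{(F_1-r_1-F_2+r_2)/(4\tau)-\langle g_1-g_2,g_2\rangle}{\|g_1-g_2\|^2}.$$

Here all data are taken at $x$, and $\lambda$ is arbitrary if $g_1=g_2$.

We first show that a paraboloid lying under one envelope and close to another has a controlled slope.

**Lemma 2.1** *Let $0<s<t\le3\tau$, $\rho=t/s$ and $\gamma=\nabla E_t(x)$. Suppose that*

$$c+\langle g,z-x\rangle-\tfrac\nu2\|z-x\|^2\le E_s(z)\quad\text{for all }z.$$

*Then*

$$(1-s\nu)\|g-\rho\gamma\|^2\le\rho(\rho-1)\|\gamma\|^2+\frac2s\big(E_t(x)-c\big).\tag{5}$$

*Proof* Let $\bar x=x-t\gamma=P_t\varphi(x)$ and take $z=\bar x+sg$. Then

$$E_s(z)\le\varphi(\bar x)+\tfrac s2\|g\|^2=E_t(x)-\tfrac t2\|\gamma\|^2+\tfrac s2\|g\|^2.$$

Since $z-x=s(g-\rho\gamma)$, the hypothesis gives

$$\tfrac s2\|g\|^2-t\langle g,\gamma\rangle+\tfrac t2\|\gamma\|^2-\tfrac{\nu s^2}2\|g-\rho\gamma\|^2\le E_t(x)-c.$$

Multiply by $2/s$ and complete the square. □

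**Proposition 2.1** *Every surrogate $f$ has the following properties.*

*(i) For all $x$ and $i$,*

$$F_i(p(x))\le r_i+f(x),\tag{6}$$

$$\|p(x)-x\|\le12\tau\|\nabla f(x)\|,\qquad \max\{\sigma(x),\sigma(p(x))\}\le3\|\nabla f(x)\|.\tag{7}$$

*(ii) The functions $f$ and $\varphi$ have the same stationary points, and they agree at these points. They also have the same infimum and the same minimizers.*

*(iii) If $r=F(x^0)$, then $f(x^0)\le0$ and $\inf f=-u(x^0)$. If (A1) also holds, this infimum is finite and $\{f\le f(x^0)\}$ is bounded.*

*(iv) Let $x^*$ be stationary and $\alpha\in[1/2,1)$. If $|\varphi-\varphi(x^*)|^\alpha\le C\operatorname{dist}(0,\partial\varphi)$ near $x^*$, then $|f-f(x^*)|^\alpha\le C'\|\nabla f\|$ near $x^*$, for some $C'$.*

*Proof* Put $\bar x=P_{3\tau}\varphi(x)$ and $\gamma=\nabla E_{3\tau}(x)$. By weak convexity and (4), Lemma 2.1 applies with $s=2\tau$, $t=3\tau$, $\nu=9L$, $c=f(x)$ and $g=\nabla f(x)$. It yields

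$$0.82\,\|\nabla f(x)-\tfrac32\gamma\|^2\le0.75\,\|\gamma\|^2,$$

and hence

$$\tfrac12\|\gamma\|\le\|\nabla f(x)\|\le\tfrac52\|\gamma\|.\tag{8}$$

(i) Write $p=p(x)$, $a=\|p-x\|$, $b=\|\bar x-x\|=3\tau\|\gamma\|$ and $D=\|p-\bar x\|$. By (3) and the definition of $p$,

$$\varphi(p)\le\varphi_x(p)+\frac{a^2}{8\tau}\le\varphi_x(\bar x)+\frac{b^2}{8\tau}\le\varphi(\bar x)+\frac{b^2}{6\tau}=E_{3\tau}(x)\le f(x).$$

This is (6). Strong convexity of the two proximal problems gives

$$\varphi_x(\bar x)+\frac{b^2}{8\tau}\ge\varphi_x(p)+\frac{a^2+D^2}{8\tau},$$

$$\varphi(p)+\frac{a^2}{6\tau}\ge\varphi(\bar x)+\frac{b^2}{6\tau}+\Big(\frac1{6\tau}-\frac L2\Big)D^2.$$

Add these inequalities, use (3) and multiply by $\tau$:

$$\Big(\frac7{24}-\frac1{200}\Big)D^2\le\Big(\frac1{24}+\frac1{200}\Big)a^2-\Big(\frac1{24}-\frac1{200}\Big)b^2.$$

Thus $D\le a/2$. Since $a\le b+D$, we obtain $a\le2b$ and $D\le b$. With (8), this proves the first inequality in (7).

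By (E2), $\sigma(\bar x)\le\|\gamma\|$. Both $x$ and $p$ lie within distance $b$ of $\bar x$, so $\sigma$ is at most $1.03\|\gamma\|$ at either point. The second inequality in (7) now follows from (8).

(ii) By (8), $\nabla f(x)=0$ if and only if $\bar x=x$, that is, if and only if $0\in\partial\varphi(x)$. The remaining assertions follow from

$$\varphi(\bar x)+\frac{b^2}{6\tau}\le f(x)\le\varphi(x).\tag{9}$$

(iii) Here $\varphi(x^0)=0$, $\inf\varphi=-u(x^0)$ and $\{\varphi\le0\}=\mathcal L$. Under (A1) this set is compact, so $u(x^0)<\infty$. If $f(x)\le0$, then (9) gives $\bar x\in\mathcal L$ and $b^2\le6\tau u(x^0)$.

(iv) As $x\to x^*$, we have $\bar x\to x^*$ and $\gamma\to0$. By (4), $0\le f(x)-\varphi(\bar x)\le b^2/(4\tau)$. Hence, near $x^*$,

$$|f(x)-f(x^*)|\le(C\|\gamma\|)^{1/\alpha}+\tfrac94\tau\|\gamma\|^2.$$

Since $1/\alpha\le2$, the conclusion follows from (8). □

### 2.2 Algorithm and exactness analysis

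The envelopes in (4) cannot be computed from one evaluation. We use the room between them to build a surrogate during the run, without ever contradicting an earlier answer.

In this subsection, a *paraboloid* is a function $z\mapsto c+\langle v,z\rangle-4L\|z\|^2$.

**Transfer algorithm pseudocode**

**Step 0: Initialisation.** Choose a scalar method and $x^0$, and put $k=0$.

**Step 1: Evaluation.** Receive the query $x^k$, evaluate the criteria and their gradients there, and set

$$\psi_k=\varphi_{x^k}-\tfrac L2\|\cdot-x^k\|^2,\qquad M_k=e_\tau\psi_k.$$

**Step 2: Consistent model.** Let $\mathcal Q_k$ be the set of paraboloids $q$ such that $q\le M_k$ and $q(y^j)\le h_j$ for all $j<k$. Put

$$H_k=\sup\big(\mathcal Q_k\cup\{q_0,\dots,q_{k-1}\}\big).$$

**Step 3: Answer.** Compute $y^k=P_\tau H_k(x^k)$ and $h_k=H_k(y^k)$. Return to the scalar method

$$g^k=\frac{x^k-y^k}{\tau},\qquad f_k=h_k+\frac\tau2\|g^k\|^2.\tag{10}$$

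**Step 4: Update.** Record $p^k=p(x^k)$ and

$$q_k(z)=h_k+\langle g^k,z-y^k\rangle-4L\|z-y^k\|^2.$$

Increase $k$ by one and go to Step 1.

Steps 2 and 3 use no further evaluation. After adding $4L\|\cdot\|^2$, the supremum of $\mathcal Q_k$ becomes the closed convex hull of one known convex function and $k$ points, and the $q_j$ become affine. Thus $y^k$ solves a finite-dimensional convex program whose data are the current evaluation and the earlier calls.

The next lemma is the main step. Part (ii) shows that the constraints imposed by earlier answers never push a new answer below a fixed envelope.

**Lemma 2.2** *For any sequence of queries, the algorithm is well defined, and the following assertions hold for every $k$.*

*(i) $q_k\le H_k\le E_\tau$, and $q_j(y^l)\le h_l$ for all $j,l\le k$.*

*(ii) $h_k\ge E_{2\tau}(y^k)$.*

*Proof* We use induction on $k$.

(i) By (3),

$$\varphi-L\|\cdot-x^k\|^2\le\psi_k\le\varphi,\tag{11}$$

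so $M_k\le E_\tau$. By (E1), $M_k$ is $2L$-weakly convex and therefore lies above some paraboloid. Lowering this paraboloid shows that $\mathcal Q_k$ is nonempty.

Consequently $H_k$ is finite, $8L$-weakly convex and at most $E_\tau$. Step 3 is well defined, and (E2) gives $q_k\le H_k$.

For $j<k$, the definition of $\mathcal Q_k$ and the induction hypothesis give $q_k(y^j)\le H_k(y^j)\le h_j$. For $j\le k$, we have $q_j(y^k)\le H_k(y^k)=h_k$.

(ii) Write $x=x^k$, $y=y^k$ and $g=g^k$, and put

$$\gamma=\nabla E_{2\tau}(y),\qquad \bar y=y-2\tau\gamma,\qquad v=g+\gamma.$$

Consider the paraboloid

$$q(z)=E_{2\tau}(y)+\langle\gamma,z-y\rangle-4L\|z-y\|^2.$$

By (E1), $q\le E_{2\tau}$. The induction hypothesis therefore gives $q(y^j)\le h_j$ for all $j<k$. Although the algorithm does not know $q$, we shall prove that $q\in\mathcal Q_k$.

Fix $z,w\in\mathbb R^n$. By (E2) and $\varphi(\bar y)=E_{2\tau}(y)-\tau\|\gamma\|^2$,

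$$\varphi(w)\ge E_{2\tau}(y)+\tau\|\gamma\|^2+\langle\gamma,w-y\rangle-\tfrac L2\|w-\bar y\|^2.$$

Set $\xi=w-z+\tau\gamma$. Using (11) and completing the square, we get

$$\begin{aligned}\psi_k(w)+\frac{\|w-z\|^2}{2\tau}\ge{}&E_{2\tau}(y)+\langle\gamma,z-y\rangle+\frac\tau2\|\gamma\|^2+\frac{\|\xi\|^2}{2\tau}\\&-\frac L2\|w-\bar y\|^2-L\|w-x\|^2.\end{aligned}\tag{12}$$

With $\zeta=z-y+\xi$, we have $w-\bar y=\zeta+\tau\gamma$ and $w-x=\zeta-\tau v$. Hence

$$\frac L2\|w-\bar y\|^2+L\|w-x\|^2\le3L\|\zeta\|^2+L\tau^2\|\gamma\|^2+2L\tau^2\|v\|^2.$$

Furthermore, $3\|\zeta\|^2\le4\|z-y\|^2+12\|\xi\|^2$ and $12L\le1/(2\tau)$. Substituting in (12) and minimizing over $w$ gives

$$M_k\ge q+\tau S,\qquad S=0.49\|\gamma\|^2-0.02\|v\|^2.$$

Thus $q+\tau\min\{S,0\}\in\mathcal Q_k$, and so

$$h_k\ge E_{2\tau}(y)+\tau\min\{S,0\}.\tag{13}$$

It remains to exclude $S<0$. In that case $v\ne0$ and $\|\gamma\|<0.21\|v\|$. Since $q_k\le E_\tau$, Lemma 2.1 applies at $y$ with $s=\tau$, $t=2\tau$, $\nu=8L$ and $c=h_k$. Together with (13), it gives

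$$0.92\,\|v-3\gamma\|^2\le2\|\gamma\|^2-2S=1.02\|\gamma\|^2+0.04\|v\|^2.$$

The left side exceeds $0.92(0.37)^2\|v\|^2>0.12\|v\|^2$, while the right side is less than $0.09\|v\|^2$. This contradiction shows that $S\ge0$, and (13) completes the proof. □

**Theorem 2.1** *Assume (A2). For every finite or infinite sequence of queries, however chosen, there is a surrogate $f$ such that the answers of the transfer algorithm satisfy*

$$f_k=f(x^k),\qquad g^k=\nabla f(x^k)\qquad\text{for all }k.$$

*Each answer uses one evaluation, made at the query point. In particular, the run of any scalar method on these answers coincides with its run on $f$.*

*Proof* Define

$$H=\max\{E_{2\tau},\ \sup_kq_k\},\qquad f=e_\tau H.$$

By Lemma 2.2(i), $E_{2\tau}\le H\le E_\tau$, so (E3) gives (4). The function $H$ is $8L$-weakly convex. By (E1), $\nabla f$ is $100L$-Lipschitz and $f$ is weakly convex with constant $8L/0.92<9L$. Thus $f$ is a surrogate.

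The two parts of Lemma 2.2 together give $H(y^k)=h_k=q_k(y^k)$. The strongly convex function $q_k+\|\cdot-x^k\|^2/(2\tau)$ has zero gradient at $y^k$. Since $H\ge q_k$, with equality at $y^k$, it follows that $P_\tau H(x^k)=y^k$. Hence (10) gives the value and gradient of $f$ at $x^k$.

The last assertion follows by induction on the calls, since the scalar method is deterministic. □

In particular, (2) now holds with $100L$ in place of $L$, and for every pair of calls.

### 2.3 Convex criteria

The surrogate of Theorem 2.1 need not be convex when the criteria are. We now give a variant that preserves convexity.

Suppose that all criteria are $\mu$-strongly convex for a known $\mu\ge0$, where $\mu=0$ means convex. The models $\varphi^w=\varphi_w+\frac\mu2\|\cdot-w\|^2$ satisfy

$$\varphi^w\le\varphi\le\varphi^w+\tfrac L2\|\cdot-w\|^2.\tag{14}$$

Put $t_k=\tau\big(2-\frac1{k+1}\big)$. These numbers increase from $\tau$ to $2\tau$, and

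$$\frac1{t_k}-\frac1{t_{k+1}}\ge\frac{25L}{(k+2)^2}.\tag{15}$$

**Convex transfer algorithm pseudocode**

**Step 0: Initialisation.** Put $H_{-1}\equiv-\infty$ and $k=0$.

**Step 1: Query.** Receive $x^k$ and set $w=x^k$.

**Step 2: Evaluation.** Evaluate the criteria and their gradients at $w$, and compute

$$G=\max\{H_{k-1},e_{t_k}\varphi^w\},\qquad y=P_\tau G(x^k),\qquad z=P_{t_k}\varphi^w(y).$$

**Step 3: Test.** If $\|z-w\|>5\|z-y\|/(k+2)$, set $w=z$ and go to Step 2.

**Step 4: Answer.** Set $H_k=G$, $y^k=y$ and $h_k=G(y)$. Return (10), record $p^k=p(x^k)$, increase $k$ by one and go to Step 1.

**Lemma 2.3** *At call $k$, Step 2 is executed at most $\lceil\log_4(8(k+2))\rceil$ times.*

*Proof* We use the following consequence of strong convexity. If $A\le B$ are convex functions, $a=P_tA(x)$ and $b=P_tB(x)$, then

$$\|a-b\|^2\le t\,\big(B(a)-A(a)\big).\tag{16}$$

Indeed, adding the quadratic growth inequalities of the two proximal problems gives $\|a-b\|^2/t\le(B-A)(a)-(B-A)(b)$.

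Put

$$G^*=\max\{H_{k-1},E_{t_k}\},\quad y^*=P_\tau G^*(x^k),\quad z^*=P_{t_k}\varphi(y^*),\quad R=\|z^*-y^*\|.$$

In any execution of Step 2, we have $G\le G^*$. By (14),

$$G^*(y)-G(y)\le E_{t_k}(y)-e_{t_k}\varphi^w(y)\le\varphi(z)-\varphi^w(z)\le\tfrac L2\|z-w\|^2.$$

Two applications of (16) give

$$\|y-y^*\|\le\tfrac1{10}\|z-w\|,\qquad\|z-P_{t_k}\varphi(y)\|\le\tfrac1{10}\|z-w\|.$$

By (E4), $\|z-z^*\|\le\frac15\|z-w\|$. The triangle inequality then yields

$$\|z-z^*\|\le\tfrac14\|w-z^*\|,\quad\|z-w\|\le\tfrac54\|w-z^*\|,\quad\|z-y\|\ge R-\tfrac3{10}\|z-w\|.\tag{17}$$

We next bound the initial error. The vector $g^*=(x^k-y^*)/\tau$ is a subgradient of $G^*$ at $y^*$. Since $G^*\le E_\tau$,

$$G^*(y^*)+\langle g^*,z^*+\tau g^*-y^*\rangle\le E_\tau(z^*+\tau g^*)\le\varphi(z^*)+\tfrac\tau2\|g^*\|^2.$$

Also $G^*(y^*)\ge E_{t_k}(y^*)\ge\varphi(z^*)$. Hence $\tau\|g^*\|\le2R$, and so $\|x^k-z^*\|\le3R$.

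By (17), the $j$th execution of Step 2 satisfies $\|z-w\|\le15R\,4^{-j}$. If $4^j\ge8(k+2)$, then $\|z-w\|\le2R/(k+2)$ and $\|z-y\|\ge0.7R$. The algorithm therefore proceeds to Step 4. This argument includes the case $R=0$. □

**Theorem 2.2** *Assume (A2), and let the criteria be $\mu$-strongly convex for a known $\mu\ge0$. For every finite or infinite sequence of queries, the answers of the convex transfer algorithm are the exact values and gradients of a $\mu/(1+3\tau\mu)$-strongly convex surrogate. Call $k$ uses at most $\lceil\log_4(8(k+2))\rceil$ evaluations.*

*Proof* When Step 4 is reached, the test in Step 3, (14) and (15) give

$$h_k\ge\varphi^w(z)+\frac{\|z-y^k\|^2}{2t_k}\ge\varphi(z)+\frac{\|z-y^k\|^2}{2t_{k+1}}\ge E_{t_{k+1}}(y^k).$$

Every function added to the maximum after call $k$ is at most $E_{t_{k+1}}$, and so is $E_{2\tau}$. Therefore

$$H=\max\{E_{2\tau},\ \sup_lH_l\}$$

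satisfies $H\ge H_k$, with equality at $y^k$. It follows that $P_\tau H(x^k)=y^k$, so $f=e_\tau H$ has the values and gradients (10).

As before, $E_{2\tau}\le H\le E_\tau$ gives (4), and (E1) gives the Lipschitz constant. By (E4), $H$ is $\mu/(1+2\tau\mu)$-strongly convex and $f$ is $\mu/(1+3\tau\mu)$-strongly convex. The evaluation count is Lemma 2.3. □

**Remark 2.1** The proof of Theorem 2.1 uses only the weak convexity of $\varphi$ and convex models satisfying (3). The proof of Theorem 2.2 uses only (14) and the strong convexity, with modulus $\mu\ge0$, of $\varphi$ and its models. Both theorems therefore also hold when known convex terms are added to the criteria and kept unlinearized in the models.

## 3 Consequences and comparison

Take $r=F(x^0)$. A scalar method that requires a Lipschitz constant is given the value $100L$. By Theorem 2.1, any statement about its run that holds for all functions with Lipschitz gradient applies to the transferred run. Proposition 2.1 supplies the usual additional hypotheses: a lower bound, a bounded level set or a Łojasiewicz inequality.

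**Corollary 3.1** *Assume (A2) and $u(x^0)<\infty$.*

*(i) Suppose that, on every function with $\Lambda$-Lipschitz gradient and $f(x^0)-\inf f\le\Delta$, a scalar method queries a point with $f(x)\le f(x^0)$ and $\|\nabla f(x)\|\le\varepsilon$ within $N(\Lambda,\Delta,\varepsilon)$ calls. Then the transfer algorithm produces a point with*

$$F(p^k)\le F(x^0),\qquad\sigma(p^k)\le\varepsilon$$

*within $N(100L,u(x^0),\varepsilon/3)$ evaluations.*

*(ii) Let the criteria be convex, and let $\varphi$ have a minimizer within distance $R$ of $x^0$. Suppose that a scalar method guarantees $f(x^N)-\min f\le B(\Lambda,R,N)$ for convex functions with $\Lambda$-Lipschitz gradient and a minimizer within that distance. Then the convex transfer algorithm gives*

$$u(p^N)\le B(100L,R,N)$$

*after $O(N\log N)$ evaluations.*

*(iii) For criteria as in (ii), suppose that the iterates of a scalar method converge to a minimizer on every such function. Then, under the convex transfer algorithm, they converge to a weakly efficient point $x^*$ with $F(x^*)\le F(x^0)$.*

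*Proof* Part (i) follows from Theorem 2.1 and Proposition 2.1(i), (iii).

For all $p$ and $z$, we have $\varphi(z)\le\varphi(p)-\min_i(F_i(p)-F_i(z))$. Hence $u(p)\le\varphi(p)-\min\varphi$. By (6) and Proposition 2.1(ii), this gives $u(p^N)\le f(x^N)-\min f$, and Theorem 2.2 proves (ii).

In (iii), the limit minimizes the surrogate and therefore minimizes $\varphi$. Thus $u(x^*)=0$ and $\varphi(x^*)\le0$. □

We now return to CG methods. If $f$ has a Lipschitz gradient and a bounded initial level set, each of the following methods either stops at a stationary point or satisfies $\liminf\|\nabla f\|=0$ along its iterates:

- the three-term PRP method, with backtracking on the condition $f(x+td)\le f(x)-\rho t^2\|d\|^2$, $\rho>0$ [22];
- the Fletcher–Reeves method, with strong Wolfe steps and constants $0<c_1<c_2<1/2$ [8];
- the Dai–Yuan method, with Wolfe steps and constants $0<c_1<c_2<1$ [4].

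**Corollary 3.2** *Assume (A1) and (A2). Run any of these methods, with its scalar parameters unchanged and a finitely terminating line search, on the answers of the transfer algorithm. Then the points $p^k$ associated with accepted iterates lie in $\mathcal L$. Either they end at a Pareto critical point, or they have a Pareto critical accumulation point. If $x^0$ is not Pareto critical, that point is strictly better than $x^0$ in every criterion.*

*Proof* Theorem 2.1 and Proposition 2.1(iii) allow the scalar convergence theorem to be applied. Accepted iterates satisfy $f_k\le f_0\le0$, so (6) places the points $p^k$ in the compact set $\mathcal L$. Criticality follows from (7) and the continuity of $\sigma$.

If $\sigma(x^0)>0$, then $\nabla f(x^0)\ne0$ and the first accepted step makes $f$ negative. Later accepted steps do not increase it. The last assertion follows from (6). □

The weights of [6] depend on the past, and so do our answers. We finally show that such dependence cannot be removed. Absorb $r$ into $F$, and write $JF$ for the Jacobian.

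**Proposition 3.1** *Fix $L,C>0$. Let $\Psi$ and $\Gamma$ be maps such that, for every $F$ with $L$-Lipschitz gradients, the function*

$$f_F(x)=\Psi(x,F(x),JF(x))$$

*has the $C$-Lipschitz gradient $\nabla f_F(x)=\Gamma(x,F(x),JF(x))$. Then there are a fixed vector $w\in\mathbb R^m$ and a fixed function $\psi$ such that*

$$f_F=\psi+\sum_iw_iF_i\quad\text{for every such }F.$$

*Proof* Fix $x$ and two distinct pairs $(a,J)$ and $(a',J')$. Let $F$ be affine, with value $a$ and Jacobian $J$ at $x$. Choose a smooth function $\chi$ that equals $1$ near zero and is supported in the open unit ball. Put

$$\tilde F(z)=F(z)+\chi\Big(\frac{z-x}{\delta}\Big)\big(a'-a+(J'-J)(z-x)\big).$$

The gradients of $\tilde F$ are $L$-Lipschitz if $\delta=c(\|a'-a\|^{1/2}+\|J'-J\|)$, for a suitable constant $c$ depending only on $L$ and $\chi$.

At any point at distance $\delta$ from $x$, the function $f_F-f_{\tilde F}$ vanishes together with its gradient. That gradient is $2C$-Lipschitz, so

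$$|\Psi(x,a,J)-\Psi(x,a',J')|\le Cc^2\big(\|a'-a\|^{1/2}+\|J'-J\|\big)^2.$$

Taking $a'=a$ shows that $\Psi$ has zero derivative in $J$, so it does not depend on $J$. The same inequality shows that $\Psi$ is continuous in $a$. Constant maps $F$ show that it is continuous in $x$.

Let $e$ be a unit vector, $b\in\mathbb R^m$ and $t>0$. An affine map with $F(x\pm te)=a\pm b$ gives

$$|\Psi(x+te,a+b)+\Psi(x-te,a-b)-2\Psi(x,a)|\le Ct^2.$$

Letting $t\to0$ shows that $\Psi(x,\cdot)$ is midpoint affine, and hence affine. Thus $\Psi(x,a)=\psi(x)+\langle w(x),a\rangle$.

For affine $F$ and every $s>0$, the function $f_{sF}-f_0=s\langle w(\cdot),F(\cdot)\rangle$ has a $2C$-Lipschitz gradient. Therefore $\langle w(\cdot),F(\cdot)\rangle$ is affine. In particular, $w_i(z)$ and $z_jw_i(z)$ are affine for all $i,j$, which forces $w$ to be constant. □

Three limitations remain. First, the results count evaluations, and we make no claim about the practical cost of the growing subproblem. Second, the surrogate depends on the run, so probabilistic guarantees proved for a function fixed in advance do not transfer automatically. Third, we have not determined whether the logarithm in Theorem 2.2 is necessary.
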